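# On the Inherent Parallelism of Accurate Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) can simulate chain of thought (CoT), but the known simulations use predictors that need not fit the denoising objective on which MDMs are trained. We determine what a finite-precision MDM can compute when it does fit this objective. Our main theorem is that every such model is parallelizable. If its excess loss on an arbitrary distribution is bounded, a single black-box planner decodes it in polylogarithmically many steps with polynomial work, preserving the likelihood of almost all data. This yields a classification. Under uniform unmasking, finite-precision MDMs decide exactly $\mathtt{AC}^0$ at negligible excess loss, exactly randomized $\mathtt{NC}$ from inverse-polynomial loss up to any constant below $\ln(3/2)$, and exactly $\mathtt{BPP}$ at any larger constant. Unless all of $\mathtt P$ is parallelizable, no distribution of checkable reasoning traces for a $\mathtt P$-complete problem can be fit with even logarithmic excess loss. Autoregressive models fit such traces with zero loss.

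## 1 Introduction

Some problems appear to require a long sequence of dependent steps. Autoregressive language models solve them with CoT, and this is compatible with their training objective: a finite-precision transformer can predict the gate-by-gate evaluation of a circuit without error (Li et al., 2024). MDMs can simulate CoT as well (Svete & Sabharwal, 2025). That simulation, however, only needs the predictor to be right on the masks that its planner visits. Training asks for much more, namely correct predictions under *random* masks.

Svete & Sabharwal (2025, Thm. 2.1) noticed this tension. A predictor that is perfect on all masks already knows the answer when everything is masked, so the answer is computable in $\mathtt{AC}^0$. They therefore drop the accuracy assumption. Their argument says nothing about a model that is accurate *on average*, which is what the training loss measures. Nor does it bound the cost of generating an entire string, even from a perfect model. Liu (2025) leaves the analogous question about approximately correct continuous diffusion models open.

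We resolve both issues for finite-precision MDMs.

> **Takeaway 1 (Thm. 3.1).** Every accurate finite-precision MDM can be decoded in polylogarithmically many steps, whatever distribution it models.

The best previous guarantee for arbitrary distributions on $P$ symbols is $\widetilde O(\sqrt P)$ parallel rounds (Anari et al., 2025). For unrestricted predictors, $\widetilde\Omega(P^{1/3})$ rounds are necessary (Anari et al., 2024). Earlier polylogarithmic bounds assume structure in the data (App. A). Ours follows from the architecture and the loss alone.

> **Takeaway 2 (Thm. 3.3).** Accurate finite-precision MDMs decide exactly the problems with efficient randomized parallel algorithms, even when they take one step per symbol.

| Excess loss per string (nats) | Languages decided |
|---|---|
| $N^{-\omega(1)}$ | $\mathtt{AC}^0$ |
| from $N^{-O(1)}$ to any constant below $\ln(3/2)$ | $\mathtt{BPNC}$ |
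| any constant above $\ln(3/2)$ | $\mathtt{BPP}$ |

*Table 1: Finite-precision MDMs with uniform unmasking, prompts of length $N$, and success probability $2/3$. The first row is essentially due to Svete & Sabharwal (2025).*

> **Takeaway 3 (Cor. 3.4).** Unless $\mathtt P\subseteq\mathtt{BPNC}$, no choice of checkable reasoning traces makes a $\mathtt P$-complete problem easy to denoise.

The connection behind these results is that random masking acts on the predictor as a random restriction. This lets us apply the switching lemma even though the data are far from a product distribution.

## 2 Preliminaries

We give the main definitions here and collect standard facts in App. B.

### 2.1 Transformers

Fix an alphabet $\Sigma$, a finite set $\mathcal V$ of rational distributions on $\Sigma$, and a depth $d$. Implicit constants depend only on these. For $x\in\Sigma^P$ and $S\subseteq[P]$, write $x_S$ for $x$ with all positions outside $S$ masked.

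**Definition 2.1.** A **finite-precision predictor** of size $s\ge\max(P,2)$ assigns a distribution $D_i(\cdot\mid y)\in\mathcal V$ to each masked position $i$ of each partially masked string $y$. For every $i$ and $v\in\mathcal V$, the predicate $D_i(\cdot\mid y)=v$ is computed from the one-hot encodings of $y$ and the prompt by an unbounded fan-in AND/OR/NOT circuit of depth $d$ and size $s$.

Every fixed-depth, finite-precision transformer of polynomial width is such a predictor (Li et al., 2024). This includes those studied by Svete & Sabharwal (2025). Conversely, polynomial-width transformers realize all $\mathtt{AC}^0$-computable logits (Zhang et al., 2026, Lem. D.1). We state our constructions as circuits, and all families are logspace-uniform. $\mathtt{BPNC}$ is the bounded-error randomized version of $\mathtt{NC}$.

### 2.2 Masked diffusion language models

**Uniform unmasking.** Give each position an independent uniform time $\tau_i\in[0,1]$, and reveal the symbols one at a time in increasing order of time. The probability of producing $x$ is
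$$q(x\mid\tau)=\prod_{i=1}^P D_i\big(x_i\mid x_{\{j:\tau_j<\tau_i\}}\big),\qquad q(x)=\mathbb E_\tau\, q(x\mid\tau).$$
This is the usual reverse process in the limit of many steps.

**Excess loss.** The standard training loss on a target distribution $\mu$, the negative evidence lower bound, equals $\mathbb E_{x\sim\mu,\tau}[-\ln q(x\mid\tau)]$ (Hoogeboom et al., 2022; Ou et al., 2025). Subtracting the entropy of $\mu$ gives the **excess loss**
$$\mathbb E_{x\sim\mu,\,\tau}\ln\frac{\mu(x)}{q(x\mid\tau)} .$$
It is zero exactly when the predictor is perfect.

**Planners.** At each step, a planner selects some masked positions. These are filled *independently* from the predictor's current distributions and are never changed again. Our planner may evaluate $D$ on hypothetical strings. Its randomness consists of $\tau$ and further coins $\omega$. We write $\widehat q(x\mid\tau,\omega)$ for the probability that this parallel decoder outputs $x$.

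## 3 Theoretical results

Proofs are given in App. D, using the gadgets of App. C.

### 3.1 Accurate MDMs can be decoded in polylogarithmically many steps

**Theorem 3.1 (Accuracy implies parallelism).** Let $\varepsilon\ge0$ and $0<\eta\le1/2$. There is a planner, depending only on $s,\varepsilon,\eta$, with the following properties. Let $D$ be any predictor of size $s$ with excess loss at most $\varepsilon$ on any target $\mu$.

1. Decoding ends within $\big((1+\varepsilon)\eta^{-1}\log s\big)^{O(1)}$ steps.
2. Parallel and sequential decoding assign the same likelihood to almost all data:
$$\Pr_{x\sim\mu,\,\tau,\,\omega}\big[\widehat q(x\mid\tau,\omega)=q(x\mid\tau)\big]\ge1-\eta .$$
3. Each step uses $O(\log s)$ rounds of $s^{O(1)}2^{O((1+\varepsilon)/\eta)}$ parallel calls to $D$. The planner's remaining computation has polynomial size and polylogarithmic depth in this bound.

For constant $\eta$, we thus have polylogarithmic depth and polynomial work whenever $\varepsilon=O(\log s)$.

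The proof has two parts. First, fix a data string and view the predictor as a function of the mask alone. Within a short window of time, this function is a shallow decision tree. A Fourier argument then turns small *average* loss into *exact* invariance of the likelihood under all reorderings of the window. We call strings with these two properties *tame*.

Second, we generate tame strings in parallel. The obstacle is that the predictor may behave arbitrarily once it sees a wrong guess. We show that, nevertheless, all small dependencies within a sparse random set of positions can be covered by few positions. The planner finds the relevant dependencies, postpones their positions, and unmasks the rest together.

**Corollary 3.2.** Fix constants $\varepsilon\ge0$ and $\delta>0$. For every polynomial-size predictor family with excess loss at most $\varepsilon$ on some targets, there is a randomized $\mathtt{NC}$ algorithm that outputs a string or $\bot$ such that, up to exponentially small error,
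$$\Pr[\text{output}=x]\le q(x)\ \text{ for all }x,\qquad \Pr[\text{output}\ne\bot]\ge e^{-\varepsilon}-\delta .$$

### 3.2 Serial reasoning begins at an excess loss of $\ln(3/2)$

Let $\mathtt{MDM}_\varepsilon$ be the class of languages $\mathcal L$ that have a polynomial-size predictor family such that, for every sufficiently long prompt $\boldsymbol w$:

- the excess loss on some target $\mu_{\boldsymbol w}$ is at most $\varepsilon(|\boldsymbol w|)$, and
- under uniform unmasking, the last symbol equals $\mathbb 1\{\boldsymbol w\in\mathcal L\}$ with probability at least $2/3$.

**Theorem 3.3 (Expressivity as a function of loss).**

1. If $\varepsilon(N)=N^{-\omega(1)}$, then $\mathtt{MDM}_\varepsilon=\mathtt{AC}^0$.
2. If $N^{-a}\le\varepsilon(N)\le\varepsilon_0$ for constants $a$ and $\varepsilon_0<\ln(3/2)$, then $\mathtt{MDM}_\varepsilon=\mathtt{BPNC}$.
3. If $\varepsilon(N)\ge\varepsilon_1$ for a constant $\varepsilon_1>\ln(3/2)$, then $\mathtt{MDM}_\varepsilon=\mathtt{BPP}$.

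At a cost of $\varepsilon$ nats, a model can place probability $1-e^{-\varepsilon}$ on strings that never occur in the data and compute freely there. Cor. 3.2 shows that this is the most it can do. The value $\ln(3/2)$ comes from the success probability $2/3$.

#### 3.2.1 A separation from CoT transformers

Call a distribution $\mu_{\boldsymbol w}$ of traces **checkable** for $\mathcal L$ if some $\mathtt{NC}$ procedure, given $(\boldsymbol w,x)$, either rejects $x$ or correctly outputs $\mathbb 1\{\boldsymbol w\in\mathcal L\}$, and never rejects a string in the support of $\mu_{\boldsymbol w}$.

**Corollary 3.4.** If a polynomial-size predictor family has excess loss $O(\log N)$ on checkable traces for $\mathcal L$, then $\mathcal L\in\mathtt{BPNC}$.

The traces may be randomized, padded, repeated or encoded in any way. In contrast, every language in $\mathtt P$ has checkable traces whose next symbol is computed exactly in $\mathtt{AC}^0$, namely the values of a circuit's gates in topological order.

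## 4 Discussion

**Two bottlenecks.** Svete & Sabharwal (2025) describe a sequentiality bottleneck: CoT cannot exploit parallel structure. Accurate MDMs have the opposite limitation, since more than polylogarithmically many steps add no computational power. For perfect predictors, this holds for every one-at-a-time decoding order, including left-to-right and confidence-based orders, because all of them sample from $\mu$. For imperfect predictors, a planner can still elicit serial behavior by steering toward masks that training almost never produces.

**The role of the planner.** Let $\mu$ consist of $P/2$ independent pairs of equal fair bits. It has a perfect finite-precision predictor. Uniform parallel unmasking needs $\Omega(P)$ steps to avoid filling both members of a pair at once. The speedup in Thm. 3.1 therefore cannot come from a time schedule alone.

**Limitations.** Our loss is measured per string. The theorem gives no speedup when the excess loss per symbol is constant, as one expects for open-ended text. The exponents are not optimized, the constants depend on the vocabulary and precision, and the planner is not intended as a practical decoder. The proof also relies on the switching lemma, so it does not cover log-precision transformers.

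## 5 Conclusion

At finite precision, fitting the masked diffusion objective forces a model to be parallelizable, whatever the data. Accurate MDMs retain all of randomized $\mathtt{NC}$, well beyond the $\mathtt{AC}^0$ bound for perfect ones. Under uniform unmasking, they go further only by incurring a constant excess loss.

## A Related work on the expressivity and parallelism of MDMs

Jiang et al. (2026) and Zhang et al. (2026) study sampling with $\mathtt{AC}^0$ predictors. They simulate circuits and prove step lower bounds for particular distributions. Like Svete & Sabharwal (2025), they do not require their predictors to have small denoising loss.

Anari et al. (2024, 2025) treat the predictor as an arbitrary oracle, for which polynomially many rounds are unavoidable. Faster samplers assume structure in the target, such as small total or dual total correlation (Chen et al., 2025). Both quantities are linear in $P$ for the example in §4. Huang et al. (2026) restrict the predictor to a bounded spatial window and relate its accuracy to correlation decay. Azangulov et al. (2025) and Kawata et al. (2026) select positions by probing the predictor with hypothetical strings, as we do.

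Our proofs borrow several ideas. Combining restrictions with Fourier analysis goes back to Linial et al. (1993). The swap defect in Lem. C.4 is the *curl* of Kim (2026), who shows that it vanishes for perfect predictors. Sampling a set and deleting its dependent subsets follows Beame & Luby (1990). Isolating minimal dependent sets by subsampling follows work on matroid bases (Karp et al., 1988; Khanna et al., 2025). Blocks that become informative at staggered densities appear in the oracle lower bounds of Karp et al. (1988) and Anari et al. (2024).

## B Preliminaries

Let $c\le1/2$ be a positive lower bound on the nonzero probabilities in $\mathcal V$. Put $R_\theta=\{i:\tau_i\le\theta\}$ and $m(\theta)=\min(\theta,1-\theta)$. Let $\mathbb M$ be the law of $(x,\tau)$ when $x\sim\mu$ is independent of $\tau$, and let $\mathbb Q$ be its law when $x\sim q(\cdot\mid\tau)$. We extend both by independent coins $\omega$.

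**The loss.** The excess loss is $\mathrm{KL}(\mathbb M\|\mathbb Q)$. Suppose it is at most $\varepsilon$. The chain rule gives
$$\int_0^1\lambda(\theta)\,d\theta\le\varepsilon,\qquad 
\lambda(\theta)=\sum_i\mathbb E_{\mathbb M}\,\mathrm{KL}\big(\mu_i(\cdot\mid x_{R_\theta\setminus i})\,\big\|\,D_i(\cdot\mid x_{R_\theta\setminus i})\big).\tag{1}$$
Every mask has positive probability. Hence $D_i(x_i\mid x_S)\ge c$ for all $x\in\operatorname{supp}\mu$ and $i\notin S$. By data processing, every event $E$ satisfies
$$\mathbb M(E)\ln\frac1{\mathbb Q(E)}\le\varepsilon+H_2(\mathbb M(E)),\tag{2}$$
where $H_2\le\ln2$ is the binary entropy.

**Random restrictions.** A $p$-random restriction independently leaves each variable free with probability $p$ and otherwise sets it to a fair bit. The switching lemma (Håstad, 1986), in its decision-tree form, says that a CNF or DNF of width $t$ then has decision-tree depth at most $t$, except with probability $(C_0pt)^t$ for an absolute constant $C_0$. Applying it once per layer gives the following.

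**Fact B.1.** For $p=(2C_0t)^{-d}$, a circuit of depth $d$ and size $s$ has decision-tree depth at most $t$ after a $p$-random restriction, except with probability $s2^{-t}$.

## C Theoretical gadgets

### C.1 Tame strings

Fix some revealed symbols and a set $V$ of masked positions. Leaving all other positions masked turns $D$ into a **conditioned predictor** on $V$, which we also denote by $D$.

**Definition C.1.** A string $y\in\Sigma^V$ is **$K$-tame** if:

- **(T1)** For every $S\subseteq V$, the probability of generating $y_S$ one symbol at a time is positive and does not depend on the order of $S$. We call it $q(y_S)$.
- **(T2)** For every $i$, the map $S\mapsto D_i(\cdot\mid y_S)$ on subsets of $V\setminus i$ is computed by a decision tree making at most $K$ membership queries.

The **tame mass** is $\sum_{y\text{ tame}}q(y)\le1$.

Three properties are immediate. Sequential decoding in any order outputs a tame $y$ with probability $q(y)$. Decoding $A$ first shows that, for any restriction $z\in\Sigma^A$ of a tame string,
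$$\sum_{y\text{ tame},\ y_A=z}q(y)\le q(z).\tag{3}$$
Finally, tameness is hereditary: after conditioning on $y_S$, the string $y_{V\setminus S}$ is tame and has probability $q(y)/q(y_S)$.

**Definition C.2.** A set $B$ with $|B|\ge2$ is a **knot** of a string $z$ if, for all $i\in B$ and $S\subseteq B\setminus i$, the number $D_i(z_i\mid z_S)$ is positive and differs from $D_i(z_i\mid\varnothing)$ exactly when $S=B\setminus i$.

This depends only on $z_B$ and can be tested with $|B|2^{|B|}$ calls.

**Lemma C.3.** Let $y$ be $K$-tame. If $A$ contains no knot of $y$, then $q(y_A)=\prod_{i\in A}q(y_i)$. Moreover, $y$ has at most $|V|K^{\ell-1}$ knots of size $\ell$.

*Proof.* We have $D_i(y_i\mid y_S)=q(y_{S\cup i})/q(y_S)$. So any minimal set on which the product formula fails is a knot.

Now let $B\ni i$ be a knot. On input $B\setminus i$, the tree of $i$ must query every element of $B\setminus i$, since removing any one changes its output. Thus $B\setminus i$ is determined by which $\ell-1$ of the at most $K$ queries are answered positively. ∎

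### C.2 Accurate predictors are tame on short windows

Take $s$ sufficiently large, and set $t=\lceil7\log_2s\rceil$, $p=(2C_0t)^{-d}$ and $k=|\mathcal V|t$.

**Lemma C.4.** There is a constant $C\ge1$ with the following property. Let $\alpha\le1/(4k)$, let $0<\theta<\theta'\le\theta+\alpha p\,m(\theta)$, and put $W=R_{\theta'}\setminus R_\theta$. Under $\mathbb M$, the string $x_W$ is $k$-tame given $x_{R_\theta}$, except with probability
$$s^{-4}+C\alpha^2kp\,m(\theta)\lambda(\theta).$$

*Proof.* Let $U=\{i:|\tau_i-\theta|\le p\,m(\theta)\}$, $R^-=R_\theta\setminus U$ and $Z=R_\theta\cap U$. Note that $W\subseteq U$.

*Step 1: Decision trees.* Fix $x$. Each bit of the encoding of $x_S$ is a constant or a literal in the indicator vector of $S$. Restrict this vector by setting $R^-$ to 1, leaving $U$ free, and setting the rest to 0.

For $\theta\le1/2$, this amounts to setting the variables with $\tau_i>2\theta$ to 0 and applying a $p$-random restriction to the others. For $\theta>1/2$, first set those with $\tau_i<2\theta-1$ to 1 instead. Here we use that $\tau$ is independent of $x$.

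Let $G$ be the event that every map $z\mapsto D_i(\cdot\mid x_{(R^-\cup z)\setminus i})$, for $z\subseteq U$, has a decision tree of depth $k$. By Fact B.1, $G$ fails with probability at most $P|\mathcal V|s2^{-t}\le s^{-4}$. The event $G$ implies (T2).

*Step 2: Few defects.* Condition on $(x,U,R^-)$ satisfying $G$. Then $Z$ is a uniform subset of $U$. On this cube, with its uniform $L^2$ norm, define
$$f_i(z)=\ln D_i(x_i\mid x_{(R^-\cup z)\setminus i}),\qquad F(z)=\ln\mu(x_{R^-\cup z}).$$
Write $\partial_ig(z)=g(z\cup i)-g(z\setminus i)$. Define the errors and the swap defects by
$$e_i=\partial_iF-f_i,\qquad \Delta_{ij}=\partial_if_j-\partial_jf_i\quad(i\ne j\in U).$$

Let $\Pi_k$ be the projection onto Fourier degree at most $k$. Each $f_i$ has degree at most $k$, so $\Pi_ke_i=\partial_i\Pi_{k+1}F-f_i$. Derivatives commute, and therefore
$$\Delta_{ij}=\partial_j\Pi_ke_i-\partial_i\Pi_ke_j .$$
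Any $g$ of degree at most $k$ satisfies $\sum_j\|\partial_jg\|^2=4\sum_T|T|\,\widehat g(T)^2\le4k\|g\|^2$. Hence $\sum_{i\ne j}\|\Delta_{ij}\|^2\le16k\sum_i\|e_i\|^2$.

Since $\mathcal V$ is finite, every nonzero defect has absolute value at least a constant $\kappa>0$. Thus
$$\sum_{i\ne j}\Pr[\Delta_{ij}(Z)\ne0]\le16k\kappa^{-2}\sum_{i\in U}\|e_i\|^2.\tag{4}$$

*Step 3: All masks in the window.* Exchanging adjacent positions $i,j$ after a prefix $S\subseteq W$ changes the log-probability by $\pm\Delta_{ij}(Z\cup S)$. So (T1) holds unless one of these defects is nonzero.

The function $\Delta_{ij}$ has a decision tree of depth $4k$ that queries neither $i$ nor $j$. Each element of $U$ independently lies in $Z$ with probability $1/2$ and in $W$ with probability at most $\alpha/2$. A leaf can be reached by some $Z\cup S$ only if its positive queries lie in $Z\cup W$ and its negative queries lie outside $Z$. This is at most $(1+\alpha)^{4k}\le4$ times as likely as $Z$ itself reaching the leaf. Therefore
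$$\Pr[i,j\in W\text{ and }\exists S\subseteq W:\Delta_{ij}(Z\cup S)\ne0]\le\alpha^2\Pr[\Delta_{ij}(Z)\ne0].\tag{5}$$

*Step 4: Averaging.* For $r\in[0,1/c]$ we have $r\ln^2r\le C_1(r\ln r-r+1)$ for a constant $C_1$, because the ratio extends continuously to this interval. Apply this with $r=\mu_i(a\mid\cdot)/D_i(a\mid\cdot)$ and average over $a\sim D_i$. It follows that the second moment of the log-ratio under $\mu_i$ is at most $C_1\mathrm{KL}(\mu_i\|D_i)$.

The quantity $e_i(Z)$ is this log-ratio at the context $x_{R_\theta\setminus i}$, which does not depend on $\tau_i$. Also, $\Pr[i\in U]=2p\,m(\theta)$. Hence
$$\mathbb E\sum_{i\in U}\|e_i\|^2\le2p\,m(\theta)\,C_1\lambda(\theta).$$
Together with (4) and (5), this proves the lemma. ∎

**Proposition C.5.** Suppose $s\ge4(1+\varepsilon)/\eta$ and $s$ is sufficiently large. There are random times $\theta_0<\dots<\theta_J$, chosen independently of $D,\mu,x,\tau$, with $J=O((1+\varepsilon)\eta^{-1}\log^{d+2}s)$, such that the following holds with $\mathbb M$-probability at least $1-\eta/2$. The windows $W_j=R_{\theta_{j+1}}\setminus R_{\theta_j}$ cover $[P]$, and every $x_{W_j}$ is $k$-tame given $x_{R_{\theta_j}}$.

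*Proof.* Put $\alpha=\eta/(16Ck(1+\varepsilon))$ and $h=\alpha p/3$. Define $a_0=s^{-3}$ and $a_{j+1}=a_j+h\,m(a_j)$. Let $J$ be the first index with $a_J\ge1-s^{-3}$. Then $J=O(h^{-1}\log s)$, which has the stated order and is at most $s^2$.

Choose $\theta_j$ uniformly in $[a_j,a_{j+1}]$. On this interval, $m$ is within a factor $1\pm h$ of $m(a_j)$. As $h\le1/4$, we obtain
$$\theta_{j+1}-\theta_j\le\alpha p\,m(\theta_j),\qquad \mathbb E\big[\alpha p\,m(\theta_j)\lambda(\theta_j)\big]\le4\int_{a_j}^{a_{j+1}}\lambda .$$
Some position lies outside all windows with probability at most $3s^{-2}$. By Lem. C.4 and (1), the total failure probability is at most $3s^{-2}+Js^{-4}+4C\alpha k\varepsilon\le\eta/2$. ∎

### C.3 Tame strings can be decoded in parallel

This subsection does not involve $\mu$. Fix $b\ge0$ and an integer $K\ge\max(K_0,b,\log_2s)$, where $K_0\ge c^{-16}$ is a sufficiently large constant. "Tame" means $K$-tame. Put $\sigma=e^{-b}K^{-6}$, so that $\ln(2/\sigma)\le2K$.

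The first lemma bounds knots of *arbitrary* strings, including strings with no tame extension.

**Lemma C.6 (Packing).** Suppose the tame mass is at least $\sigma$. Let $B_1,\dots,B_M$ be disjoint $\ell$-subsets of a set $I\subseteq V$, where $B_r$ is a knot of some $z^r\in\Sigma^{B_r}$. Let $X_\ell(y)$ count the size-$\ell$ knots of $y$ inside $I$, and let $\nu$ be the distribution on tame strings proportional to $q$. Then
$$M\le8c^{-\ell}\,\mathbb E_\nu X_\ell+128K^2\ell c^{-2\ell}.$$

*Proof.* Select each block independently with probability $\beta=c^\ell/(8K\ell)$. Generate $y$ sequentially, starting with the selected blocks in turn and using a fixed order within each block. Call a selected block *disturbed* if some prediction used in it would change if all positions outside the block were masked. Call it a *hit* if it is disturbed or $y_{B_r}=z^r$. Let $H$ count the hits, and put $\bar H=M\beta c^\ell$.

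As long as a selected block is undisturbed and agrees with $z^r$, its next symbol agrees with probability at least $c$. So, given the past, each block is a hit with probability at least $\beta c^\ell$. Hence $H$ dominates a binomial variable with mean $\bar H$.

If $\bar H\le16K$, then $M\le128K^2\ell c^{-2\ell}$. Otherwise, the Chernoff bound gives $\Pr[H<\bar H/2]\le e^{-\bar H/8}\le\sigma/2$. Since $y$ is tame with probability at least $\sigma$,
$$\mathbb E[H\mid y\text{ tame}]\ge\bar H/4 .$$

By (T1), conditioned on being tame, $y$ has law $\nu$ and is *independent of the selection*, whose law is unchanged. Fix such a $y$. For each $i\in B_r$, run its tree on the set of earlier positions of $B_r$. This queries at most $K\ell$ positions in total. The block can be disturbed only if one of them lies in another selected block. Thus
$$\mathbb E[H\mid y]\le\beta X_\ell(y)+M\beta^2K\ell=\beta X_\ell(y)+\bar H/8 .$$
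Comparing the two bounds gives $M\le8c^{-\ell}\mathbb E_\nu X_\ell$. ∎

**One planning step.** Suppose that $K^{12}\le n=|V|\le s$. Let $L=\lceil2\log_Kn\rceil$, so that $L\le K$ and $n^2\le K^L\le Kn^2$. Draw $I_2\subseteq V$ by keeping each position independently with probability $K^{-2}$. For $\ell=2,\dots,L$, run $\lceil n^{10}/\sigma\rceil$ independent **probes** in parallel:

1. Draw $A\subseteq I_\ell$ by keeping each position independently with probability $p_\ell=1/(8K^2\lceil n^{1/\ell}\rceil)$.
2. Draw $z_i\sim D_i(\cdot\mid\varnothing)$ independently for $i\in A$.
3. Let $B=\{i\in A:D_i(z_i\mid z_{A\setminus i})\ne D_i(z_i\mid\varnothing)\}$. Report $B$ if $|B|=\ell$ and $B$ is a knot of $z$.

Take a maximal disjoint family of the reported sets, and remove its union from $I_\ell$ to obtain $I_{\ell+1}$. After the last stage, select $I^*=I_{L+1}$.

**Lemma C.7.**

- (a) For each tame $y$, the set $I^*$ contains a knot of $y$ of size greater than $L$ with probability at most $1/n$.
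- (b) $\sum_{y\text{ tame}}q(y)\Pr[I^*\text{ contains a knot of }y\text{ of size at most }L]\le2K\sigma$.
- (c) If the tame mass is at least $\sigma$, then $\mathbb E|I^*|\ge n/(2K^2)$.

*Proof.* (a) By Lem. C.3, the expected number of such knots in $I_2$ is at most $\sum_{r>L}nK^{r-1}K^{-2r}\le nK^{-L}\le1/n$.

(b) Fix $\ell$ and condition on $I_\ell$. For $X\subseteq I_\ell$, let $Y(X)$ be the set of tame strings that have a size-$\ell$ knot in $X$ and no smaller knot in $I_\ell$. Put $\mathrm{wt}(X)=\sum_{y\in Y(X)}q(y)$. We claim that
$$\Pr[\text{a probe reports a subset of }X]\ge n^{-8}\,\mathrm{wt}(X).\tag{6}$$

For $y\in Y(X)$, fix a size-$\ell$ knot $B\subseteq X$. Let $Q$ be the set of positions queried by the trees of the $i\in B$ on the inputs $B\setminus i$ and $B_{<i}=\{j\in B:j<i\}$. Then $|Q|\le2K\ell$. Say that $A$ *isolates* $y$ if $B\subseteq A$ and the set $A\setminus B$ avoids $Q$ and contains no knot of $y$. By Lem. C.3, this happens with probability at least
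$$p_\ell^\ell\Big(1-2K\ell p_\ell-\sum_{r\ge\ell}nK^{r-1}p_\ell^r\Big)\ge p_\ell^\ell/2 .$$

Suppose $A$ isolates $y$. For $S\subseteq A\setminus B$, generating $S$ before $B$ gives
$$q(y_{S\cup B})=q(y_B)\prod_{j\in S}q(y_j).$$
Hence $D_j(y_j\mid y_{A\setminus j})=D_j(y_j\mid\varnothing)$ for $j\in A\setminus B$. For $i\in B$, we have $D_i(y_i\mid y_{A\setminus i})=D_i(y_i\mid y_{B\setminus i})\ne D_i(y_i\mid\varnothing)$. So the probe reports $B$ if it draws $z=y_A$. It does so with probability
$$\prod_{i\in A}q(y_i)\ge c^\ell q(y_{A\setminus B})\ge c^\ell q(y_A).$$
For fixed $A$, sum over the distinct restrictions $y_A$ of isolated strings and apply (3). Averaging over $A$ then shows that the probability in (6) is at least $\frac12(cp_\ell)^\ell\,\mathrm{wt}(X)$. Since $(cp_\ell)^\ell\ge n^{-1}K^{-3L}\ge2n^{-8}$, the claim follows.

By (6) and a union bound, every $X$ with $\mathrm{wt}(X)>\sigma$ contains a reported set, except with probability $2^ne^{-n^2}\le\sigma$. By maximality, $I_{\ell+1}$ contains no reported set. Thus $\mathbb E\,\mathrm{wt}(I_{\ell+1})\le2\sigma$.

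If $I^*$ contains a knot of $y$ of size at most $L$, consider the first $\ell$ for which $I_{\ell+1}$ contains one of size at most $\ell$. At that stage, $y\in Y(I_{\ell+1})$. Summing over $\ell$ proves (b).

(c) Apply Lem. C.6 with $I=I_2$ to the family removed at each stage. By Lem. C.3, $\mathbb E X_\ell(y)\le nK^{-\ell-1}$ for every tame $y$. So the expected number of removed positions is at most
$$\frac n{K^2}\sum_{\ell\ge2}8\ell c^{-\ell}K^{1-\ell}+128K^5c^{-2L}.$$
Recall that $c^{-1}\le K^{1/16}$. For large $K_0$, the first term is at most $n/(4K^2)$. The second is at most $K^6n^{1/4}\le n/(4K^2)$, because $n\ge K^{12}$. Since $\mathbb E|I_2|=n/K^2$, (c) follows. ∎

**Decoding a window.** While at least $K^{12}$ positions remain, run a planning step for the current conditioned predictor and unmask $I^*$. If at least $K^{12}$ positions remain after $2K^3$ such steps, give up and unmask everything. Otherwise, finish one position at a time. This takes at most $K^{13}$ steps.

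A tame $y$ and coins $\omega$ determine a run in which the selected positions are filled from $y$. The run **succeeds** if it does not give up and no selected set contains a knot of $y$ for the current conditioned predictor. In that case, Lem. C.3 and heredity show that the parallel decoder with coins $\omega$ outputs $y$ with probability exactly $q(y)$.

**Proposition C.8.** There is a set $\mathcal E$ of pairs $(y,\omega)$, with $y$ tame, such that
$$\sum_{y\text{ tame}}q(y)\Pr_\omega[(y,\omega)\in\mathcal E]\le e^{-b}/K,$$
and every tame $y$ satisfies $\Pr_\omega[\text{the run fails and }(y,\omega)\notin\mathcal E]\le1/K$.

*Proof.* Call a state $y_S$ *thin* if its conditioned predictor has tame mass below $\sigma$. Let $\mathcal E$ consist of the runs in which some planning step starts at a thin state or selects a set containing a knot of size at most $L$.

Fix a step and the coins of all earlier steps. The states at which tame strings begin this step satisfy $\sum q(y_S)\le1$. Indeed, these are the probabilities of reaching them when each selected set is revealed one symbol at a time. By heredity, thin states then contribute mass at most $\sigma$. By Lem. C.7(b), small knots contribute at most $2K\sigma$. Over all steps, the total is at most $6K^4\sigma\le e^{-b}/K$.

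Now fix $y$. By Lem. C.7(a), a larger knot is ever selected with probability at most $2K^{-9}$. Let $n_u$ be the number of positions remaining after $u$ planning steps, set to zero if one of those steps started at a thin state or was not run. Lem. C.7(c) gives $\mathbb En_{u+1}\le(1-\frac1{2K^2})\mathbb En_u$. Thus $\mathbb En_{2K^3}\le se^{-K}\le1$. By Markov's inequality, the run gives up outside $\mathcal E$ with probability at most $K^{-12}$. ∎

### C.4 Formulas with sharp thresholds

The following is a variant of the amplification of Ajtai & Ben-Or (1984).

**Lemma C.9.** Fix integers $a,j\ge1$. Let $N^{-a}\le\theta<\theta'\le1/2$ be rationals with $O(\log N)$ bits and $\ln(\theta'/\theta)\ge\log^{-j}N$. In logspace, one can construct a read-once monotone formula $\Phi$ of constant depth, polynomial size and AND fan-in $O(\log N)$ such that $\Pr[\Phi(R_\theta)=1]$ and $\Pr[\Phi(R_{\theta'})=0]$ are both $N^{-\omega(1)}$.

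*Proof.* Let $u<v\le1/2$ be the acceptance probabilities of the current formula at the two times. Start from a single variable.

Take the OR of $M=\lfloor1/(2v)\rfloor$ disjoint copies. This moves $v$ into $[1/5,1/2]$. It also preserves at least half of $\ln(v/u)$, because for $z\le v$,
$$\frac{d\ln(1-(1-z)^M)}{d\ln z}\ge(1-z)^{M-1}\ge\frac12 .$$
Next take the AND of $r=\lceil\log_2N\rceil$ copies. This multiplies $\ln(v/u)$ by $r$ and leaves $5^{-r}\le v\le1/2$.

After $j+3$ such rounds, $\ln(v/u)\ge\log^2N$ for large $N$. A final OR of $\lceil N/v\rceil$ copies gives both bounds. All fan-ins are polynomial. They are computable in logspace because integer powering and division are (Hesse et al., 2002). ∎

## D Proofs

### D.1 Proofs of results in §3.1

*Proof of Thm. 3.1.* Enlarge $s$ if needed so that Prop. C.5 applies; the claimed bounds absorb this change. Set $b=4(1+\varepsilon)/\eta$ and $K=\lceil\max(K_0,k,b,4J/\eta)\rceil$.

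The planner draws $\tau$ and $\theta_0,\dots,\theta_J$. If the windows do not cover $[P]$, it unmasks everything. Otherwise, it decodes the windows in order as in App. C.3, with fresh coins for each. This takes at most $JK^{13}$ steps, which proves part 1.

A planning step has $L=O(\log P)$ stages, each with a constant number of rounds of calls. Testing a knot takes at most $L2^L=n^{O(1)}$ calls. A maximal disjoint family is a maximal independent set in the intersection graph, so it can be found in $\mathtt{NC}$ (Luby, 1986). This proves part 3.

For part 2, suppose the windows cover $[P]$, all of them are tame, and all runs succeed. Then $\widehat q(x\mid\tau,\omega)$ and $q(x\mid\tau)$ both equal the product of the windows' order-independent probabilities. There are three ways for this to fail under $\mathbb M$.

- The conclusion of Prop. C.5 fails. This has probability at most $\eta/2$.
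- Some tame window fails outside its set $\mathcal E$. By Prop. C.8, this has probability at most $J/K\le\eta/4$.
- Some tame window lies in its set $\mathcal E$. Call this event $E$. Under $\mathbb Q$, given the times and the earlier windows, a window takes a tame value $y$ with probability $q(y)$. So $\mathbb Q(E)\le Je^{-b}/K\le e^{-b}$. By (2), $\mathbb M(E)\le(\varepsilon+\ln2)/b\le\eta/4$.

These probabilities sum to at most $\eta$. ∎

*Proof of Cor. 3.2.* Let $A$ be the event $\widehat q(x\mid\tau,\omega)=q(x\mid\tau)$. Run the parallel decoder, and output its string if $A$ holds and $\bot$ otherwise. Testing $A$ takes one more round of calls and a comparison of two products of rationals. Then
$$\Pr[\text{output}=x]=\mathbb E_{\tau,\omega}\big[q(x\mid\tau)\mathbb 1_A\big]\le q(x).$$
The algorithm outputs a string with probability $\mathbb Q(A)$. By (2),
$$\mathbb Q(A)\ge\exp\Big(-\frac{\varepsilon+H_2(\eta)}{1-\eta}\Big),$$
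which is at least $e^{-\varepsilon}-\delta$ for a small enough constant $\eta$. Approximating all random choices with polynomially many fair bits adds exponentially small error. ∎

### D.2 Proofs of results in §3.2

*Proof of Thm. 3.3(1).* This is the argument of Svete & Sabharwal (2025). The last position is unmasked first with probability $1/P$, so $\mathrm{KL}(\mu_P\|D_P(\cdot\mid\varnothing))\le P\varepsilon=o(1)$. Also, $\mathrm{KL}(\mu\|q)=o(1)$. By Pinsker's inequality, $D_P(\cdot\mid\varnothing)$ gives the correct answer probability at least $2/3-o(1)$. Hence the language is in $\mathtt{AC}^0$. For the converse, take $P=1$. ∎

*Proof of Thm. 3.3(2).* **Upper bound.** Apply Cor. 3.2 with $\delta$ chosen so that $e^{-\varepsilon_0}-\delta>2/3$. Output the last symbol of the result, or a fair bit on $\bot$. The error probability is at most
$$\tfrac13+\tfrac12(1-e^{-\varepsilon_0}+\delta)+o(1),$$
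which is bounded below $1/2$. Parallel repetition gives a $\mathtt{BPNC}$ algorithm.

**Lower bound.** Take a circuit for the language with fan-in two, error at most $1/4$, and polylogarithmic depth $T$. Place its random inputs in layer 0. Assume that $a$ is a positive integer, and put $\theta_t=N^{-a-1}(1+\frac t{T+1})$. For $0\le t\le T$, let $\Phi_t$ be the formula of Lem. C.9 for $\theta_t$ and $\theta_{t+1}$.

*The target.* Draw the random inputs and evaluate the circuit. Encode the value of each gate or random input in layer $t$ by its own block of symbols, using the secret sharing scheme of Benaloh & Leichter (1988). Label the root of $\Phi_t$ with the value. An OR node copies its label to its children. An AND node gives its children uniformly random bits whose XOR is its label. The block consists of the leaf labels.

A block is *open* when its visible positions satisfy its formula. The visible symbols of an open block determine its root label. Those of a closed block are independent of it. The last position is one more block, with a single leaf, that copies the output gate.

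*The predictor.* Consider a position in the block of a gate. If the blocks of all its predecessors are open, decode them and compute the gate's value. Prompt bits count as open. Then output the conditional law of the position given this root label and the block's visible symbols. Otherwise, and always for random inputs, output the conditional law under a uniformly random root label.

These laws are point masses or fair bits. The linear constraints of a block form a tree, so one upward and one downward pass of erasure decoding computes them exactly. The tree has constant depth and each XOR has $O(\log N)$ inputs. The predictor is therefore in $\mathtt{AC}^0$.

*The loss.* Fix $x$ in the support of $\mu$. Within a block, the two prediction rules agree before and after the symbol that opens the block. At that symbol, the random-root rule gives half the probability of the known-root rule. Call a block *early* if it opens before the block of one of its predecessors. Then
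$$q(x\mid\tau)=\mu(x)\,2^{-\#\text{early blocks}} .$$
Except with negligible probability, every block in layer $t$ opens during $(\theta_t,\theta_{t+1}]$. In that case only the last position can be early, and only if $\tau_P\le\theta_{T+1}=2N^{-a-1}$. So the excess loss is at most $N^{-a}$ for large $N$. By Pinsker's inequality, the generated answer is correct with probability at least $3/4-o(1)$. ∎

*Proof of Thm. 3.3(3).* Direct simulation gives $\mathtt{MDM}_\varepsilon\subseteq\mathtt{BPP}$.

Conversely, take a polynomial-size randomized circuit with error $o(1)$. Choose a dyadic rational $\rho$ with $1/3<\rho<1-e^{-\varepsilon_1}$. Add a constant number of random *flag* inputs, and designate a fraction $\rho$ of their assignments as *active*. List the $g$ gates and random inputs in topological order, flags first. Give each of them $g^2N^2$ positions over the alphabet $\{0,1,\square\}$, and add a last position for the answer.

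A position of a gate follows the first applicable rule:

1. If some position of that gate shows a bit, copy the leftmost such bit.
2. If the gate is a flag, output a fair bit.
3. If the flags show an active assignment and all predecessors are prompt bits or show bits, output the gate's value. For a random input, output a fair bit.
4. Output $\square$.

The last position copies the output gate's bit if one is shown, and is a fair bit otherwise.

Let $\mu$ be the model's output law conditioned on inactive flags. On its support, all other gates are blank and $q(x\mid\tau)=(1-\rho)\mu(x)$ for every $\tau$. So the excess loss is $-\ln(1-\rho)\le\varepsilon_1$.

Split $[0,1/N]$ into $g$ equal intervals. Except with probability $ge^{-gN}+1/N$, the $j$th gate has a position in the $j$th interval for every $j$, and $\tau_P>1/N$. With active flags, induction then shows that the whole circuit is evaluated before the last position is filled. The answer is correct with probability at least $(1-\rho)/2+\rho-o(1)>2/3$. ∎

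*Proof of Cor. 3.4.* Apply Thm. 3.1 with $\eta=1/2$. Since $\varepsilon=O(\log N)$, the decoder has polynomial work and polylogarithmic depth. Let $A$ be the event that the two likelihoods agree and $x\in\operatorname{supp}\mu$. Then $\mathbb M(A)\ge1/2$, so (2) gives $\mathbb Q(A)\ge e^{-2\varepsilon}/4=N^{-O(1)}$.

The decoder produces a string in the support with at least this probability. Run polynomially many copies in parallel, check each output, and return the answer from any trace that is not rejected. ∎
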